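# The Cost of Stacking in DeepONet for Nonlinear Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stacked DeepONet computes each coefficient of its output with a separate branch network, while an unstacked DeepONet computes all of them with one network. We determine what this separation costs for two classes of nonlinear partial differential equations (PDEs) with data in the unit ball of $W^{n,\infty}(\mathbb T^d)$. For Burgers' equation before shocks form, the best $L^2$ error with $N$ parameters is of exact order $N^{-n/(2d)}$ for stacked networks, and of order $N^{-n/d}$, up to logarithms, for unstacked ones. No operator can have a larger gap between the exponents. For the system $u_t+a(u)\cdot\nabla u=0$, the stacked exponent is $n/(d+\kappa)$, where $\kappa$ is the rank of $a$. The lower bound comes from the Kolmogorov width of the Jacobians of the solution operator, and holds for every depth, continuous activation, linear encoder and trunk. For stable second-order equations with polynomial nonlinearity, in contrast, stacked networks reach the optimal exponent with trunks of constant size and branches of polylogarithmic size.

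## 1 Introduction

Operator learning replaces the repeated numerical solution of a PDE by one network that maps data to solutions. DeepONet (Chen and Chen, 1995; Lu et al., 2021) uses the expansion

$$
\mathcal G(f)(y)=\sum_{k=1}^p\underbrace{\mathcal B_k(\mathcal Df)}_{\text{branch}}\ \underbrace{\mathcal T_k(y)}_{\text{trunk}},\tag{1}
$$

where $\mathcal Df$ is a vector of samples of $f$. In the *stacked* form, $\mathcal B_1,\dots,\mathcal B_p$ are separate networks. In the *unstacked* form, they are the outputs of a single network.

Yang (2024) analyzes the stacked form in Sobolev norms and concludes that the trunks can stay simple, while the branches should be made deep and wide. That analysis varies the size of each branch, but never lets two branches share a neuron. Copying an unstacked network once for each output shows that this restriction at most squares the size. It is not clear that any loss is necessary, because the trunk basis can be chosen to make the coefficients easy to compute.

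**Q1:** Is there a PDE for which separate branches are less efficient than a shared one, whatever their depth and whatever the trunk? If so, by how much?

We show that the full quadratic loss occurs for Burgers' equation, even for smooth solutions. More generally, for nonlinear transport, the value of the solution at a point can come from anywhere in a set of some dimension $\kappa$, and stacking replaces the dimension $d$ by $d+\kappa$.

Transport equations do not satisfy the $H^2$ stability estimate assumed by Yang (2024). This leads to a second question.

**Q2:** Does stacking also lower the rate for stable second-order equations with polynomial nonlinearity?

It does not change the exponent. The table lists the exponents $e$ for which the best error with $N$ parameters is $N^{-e+o(1)}$.

| Equation | Norm | Unstacked | Stacked |
|---|---|---|---|
| Burgers' system | $H^r$ | $(n-r)/d$ | $(n-r)/(2d)$ |
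| Nonlinear scalar conservation law | $H^r$ | $(n-r)/d$ | $(n-r)/(d+1)$ |
| $u_t+a(u)\cdot\nabla u=0$, with $a$ of rank $\kappa$ | $H^r$ | $(n-r)/d$ | $(n-r)/(d+\kappa)$ |
| Stable $F(u,\nabla u,\nabla^2u)=f$ | $H^2$ | $n/d$ | $n/d$ |

### 1.1 Contributions and Organization of the Paper

Section 2 fixes the notation and the two classes of equations. Section 3 answers Q1. We first show that the averaged Jacobians of a stacked DeepONet lie in a linear space of dimension at most its size. We then derive the lower bound, which also covers small viscosity, shallow unstacked branches and a physics-informed loss. Finally, we construct networks that attain the rates. Section 4 answers Q2. The longer proofs are in the appendices.

### 1.2 Related works

**Upper bounds:** Liu et al. (2024) and Yang (2024) treat general Lipschitz operators, with branches of exponential size. Such sizes are unavoidable in that generality (Lanthaler and Stuart, 2023). Algebraic bounds for particular PDEs follow by emulating numerical schemes (Lanthaler et al., 2022; Schaeffer, 2026). For holomorphic operators, Herrmann et al. (2024) obtain worst-case exponents arbitrarily close to $\min\{s-1,t\}$, where $s$ and $t$ measure input and output smoothness. For our stable equations, Theorem 2 has no such loss of one power, and it also counts the trunk.

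**Lower bounds:** The spectral bound of Lanthaler et al. (2022) and the data-dependent bound of Mukherjee and Roy (2023) concern the number $p$ of basis functions. Lanthaler et al. (2023) bound both $p$ and the number of sensors for advection of discontinuous data, and bound $p$ for Burgers' equation after shock formation. These arguments apply equally to both forms of (1). Lu et al. (2021) compare the two forms numerically, and Heinlein and Taraz (2026) study the branch and trunk contributions to the error. We know of no earlier separation of their approximation rates for a PDE.

**Techniques:** The Jacobians of a vector-valued sum of ridge functions span a space of low dimension, a fact used for identification by Dreesen et al. (2015). Integration by parts against a score function is the method of average derivatives (Härdle and Stoker, 1989). Our shared branch borrows windowing and folding from sparse Fourier transforms (Hassanieh et al., 2012), arranged as in butterfly algorithms (Candès et al., 2009). Section 4 builds on sparse Taylor expansions (Cohen et al., 2011) and on geometric refinement near singularities (Guo and Babuška, 1986).

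## 2 Preliminaries

### 2.1 Notations

**1.** We write $\Omega=[-\frac12,\frac12]^d$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For vectors, $|\cdot|$ is the maximum norm, and distances between points refer to it. For multi-indices, $|\alpha|_1$ is the order. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

**2.** For integers $n,q\ge1$, the input set is
$$\mathcal X=\{f:\mathbb T^d\to\mathbb R^q:\ \|D^\alpha f\|_\infty\le1\text{ for }|\alpha|_1\le n\}.$$

**3.** Let $\sigma(t)=\max\{t,0\}$. A $\sigma_1$-NN uses the activation $\sigma$, and a $\sigma_2$-NN may use both $\sigma$ and $\sigma^2$. As in Yarotsky (2017), a neuron may be connected to any inputs and earlier neurons. The *size* is the number of connections plus the number of hidden and output neurons. Our constructions have polylogarithmic depth, so allowing only connections between consecutive layers would change the upper bounds by logarithmic factors.

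**4.** In (1), $\mathcal D$ consists of point values, branches are $\sigma_1$-NNs, and trunks are $\sigma_2$-NNs belonging to $H^r(\Omega;\mathbb R^q)$. The size of $\mathcal G$ is the total size of its networks. For a target operator $\mathcal G_*$, put
$$
E_r^{\rm st}(N)=\inf_{\mathcal G\text{ stacked, size}\le N}\ \sup_{f\in\mathcal X}\|\mathcal G_*(f)-\mathcal G(f)\|_{H^r(\Omega)},
$$
and define $E^{\rm un}_r(N)$ likewise for unstacked networks. Since $p\le N$, copying gives
$$E_r^{\rm st}(N^2)\le E_r^{\rm un}(N)\le E_r^{\rm st}(N).\tag{2}$$

**5.** Constants $c,C>0$ may change from line to line. They never depend on the input, the network size, the resolution or the viscosity.

### 2.2 The two classes of equations

The first class consists of the transport systems
$$
u_t+a(u)\cdot\nabla u=\nu\Delta u,\qquad u(0)=f\in\mathcal X.\tag{3}
$$
We write $\mathcal G_*^\nu(f)=u(1)$, and the main target is $\mathcal G_*=\mathcal G^0_*$.

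**Assumption 1.** The map $a:\mathbb R^q\to\mathbb R^d$ is a nonconstant polynomial, and $\rho:=d\operatorname{Lip}(a;[-1,1]^q)<1$. We set $\kappa=\max_v\operatorname{rank}Da(v)$.

The final time has been absorbed into $a$, and $\rho<1$ ensures that no shock has formed. The function $u=\mathcal G_*(f)$ is determined by
$$
u(y)=f\big(y-a(u(y))\big),\tag{4}
$$
whose right side is a $\rho$-contraction in $u(y)$. Equivalently, $u=f\circ(\mathrm{id}+a\circ f)^{-1}$, so $\|u\|_{W^{n,\infty}}\le C$. Burgers' system at a time $T<1/d$ has $a(u)=Tu$ and $\kappa=d$. A scalar conservation law with nonlinear polynomial flux has $\kappa=1$.

The second class consists of stationary equations $\mathcal Lu=f$ on $\mathbb T^d$, with $q=1$.

**Assumption 2.** We have $\mathcal Lu=F(u,\nabla u,\nabla^2u)$ for a polynomial $F$. There is a map $\mathcal G_*$ from $\mathcal X$ into a bounded subset of $C^{2,\gamma_0}(\mathbb T^d)$, for some $\gamma_0\in(0,1)$, such that $\mathcal L\mathcal G_*(f)=f$ and
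$$\|\mathcal G_*(f_1)-\mathcal G_*(f_2)\|_{H^2}\le C\|f_1-f_2\|_{L^2}.$$

These are periodic versions of the stability and polynomial conditions of Yang (2024). For $n\ge3$, boundedness follows from the $W^{n,\infty}$ Lipschitz condition assumed there. An example in every dimension is $\mathcal Lu=-\Delta u+u+u^3$.

## 3 Approximation Error for Transport Systems

The proof of the following theorem has three steps. We reduce approximation by stacked networks to linear approximation of Jacobians, show that the Jacobians of (4) are spread over many directions, and construct matching networks.

**Theorem 1.** *Suppose Assumption 1 holds, $r\in\{0,1,2\}$ and $n>r$. Then, for all $N\ge2$,*
$$
cN^{-\frac{n-r}{d+\kappa}}\le E_r^{\rm st}(N)\le CN^{-\frac{n-r}{d+\kappa}},\qquad
cN^{-\frac{n-r}{d}}\le E_r^{\rm un}(N)\le C\Big(\frac N{\log^3N}\Big)^{-\frac{n-r}{d}}.
$$

**Remark 1.** For Burgers' system, the first inequality in (2) is therefore sharp up to logarithms. Both upper bounds use the same sensors and trunk at a given resolution, so the gap comes entirely from sharing in the branch.

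### 3.1 From stacked networks to linear spaces of Jacobians

The lower bound uses only the number of linear measurements that each branch receives.

**Definition 1.** Let $V$ be a real vector space and $H$ a real Hilbert space. A map $\mathcal G:V\to H$ has *reading cost* at most $N$ if
$$
\mathcal G(f)=\sum_{k=1}^pB_k(A_kf)\,T_k,\qquad\sum_{k=1}^p w_k\le N,
$$
where $A_k:V\to\mathbb R^{w_k}$ is linear, $B_k:\mathbb R^{w_k}\to\mathbb R$ is continuous and $T_k\in H$.

A stacked DeepONet of size $N$ has reading cost at most $N$, for any linear encoder and continuous activation. With fully connected branches of width $W_B$, the reading cost is at most $pW_B$, whatever the depth.

**Proposition 1.** *Let $\mathcal G$ have reading cost at most $N$, and let $\Psi:\mathbb R^m\to V$ be linear. Let $g\in[-1,1]^m$ have independent coordinates with density $\cos^2(\pi t/2)$. There is a space $\mathcal Z$ of linear maps $\mathbb R^m\to H$, with $\dim\mathcal Z\le N$, such that*
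$$
\operatorname{dist}_{\rm HS}(J,\mathcal Z)^2\le\pi^2\,\mathbb E\|\mathcal G(f+\Psi g)-h-Jg\|_H^2
$$
*for every $f\in V$, $h\in H$ and linear $J:\mathbb R^m\to H$.*

*Proof.* Let $\mathcal Z$ consist of the maps $\sum_kT_kb_k^\top$ with $b_k\perp\ker(A_k\Psi)$. Its dimension is at most $\sum_kw_k$.

The joint density $\Phi$ of $g$ is $C^1$ and compactly supported. Its score $s=-\nabla\Phi/\Phi$ has coordinates $\pi\tan(\pi g_j/2)$, so
$$\mathbb Es=0,\qquad\mathbb E[gs^\top]=I,\qquad\mathbb E[ss^\top]=\pi^2I.$$
Put $b_k=\mathbb E[B_k(A_kf+A_k\Psi g)\,s]$. If $v\in\ker(A_k\Psi)$, then
$$v\cdot b_k=-\int B_k(A_kf+A_k\Psi g)\,\partial_v\Phi(g)\,dg=0,$$
because the first factor is constant on lines parallel to $v$. Hence $Z=\sum_kT_kb_k^\top\in\mathcal Z$.

For $e=\mathcal G(f+\Psi g)-h-Jg$ we have $\mathbb E[es^\top]=Z-J$. The functions $s_j/\pi$ are orthonormal, so Bessel's inequality gives $\|Z-J\|^2_{\rm HS}\le\pi^2\mathbb E\|e\|_H^2$. ∎

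The same space $\mathcal Z$ serves all base points $f$. This property can fail for a deep shared branch, where the input can change how information is routed.

### 3.2 The lower bound and its consequences

**Proposition 2.** *Under the hypotheses of Theorem 1, for each $N\ge1$ there is a probability measure $\mu_N$ on smooth elements of $\mathcal X$ with the following property. If $0\le\nu\le cN^{-2/(d+\kappa)}$ and $\mathcal G$ is an $H^r(\Omega)$-valued map of reading cost at most $N$, then*
$$
\int\|\mathcal G_*^\nu(f)-\mathcal G(f)\|^2_{H^r(\Omega)}\,d\mu_N(f)\ge cN^{-\frac{2(n-r)}{d+\kappa}}.
$$

The idea is that a small perturbation of frequency $K$ is carried along by the background solution. Changing the value of the background moves the perturbation to about $K^\kappa$ distinguishable positions. Changing its slope shifts the frequency in about $K^d$ distinguishable ways. This gives about $K^{d+\kappa}$ nearly orthogonal Jacobians. Appendix A.1 contains the proof.

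The first consequence is a proof that depth helps a shared branch.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that an unstacked DeepONet with*
$$\mathcal B_k(z)=c_{k0}+\sum_{i=1}^Wc_{ki}\,\varsigma(w_i\cdot z+b_i)$$
*has $H^r$ error at most $\varepsilon$ on $\mathcal X$, where $W\ge1$ and $\varsigma$ is any continuous activation. Then $W\ge c\varepsilon^{-(d+\kappa)/(n-r)}$. With a deep branch, total size $O(\varepsilon^{-d/(n-r)}\log^3(1/\varepsilon))$ suffices.*

*Proof.* Exchanging the sums over $i$ and $k$ in (1) shows that the reading cost is at most $W$. Apply Proposition 2 and Theorem 1. ∎

The second consequence is a lower bound on the physics-informed loss.

**Corollary 2.** *Let $d=q=1$, $a(u)=u/2$ and $0\le\nu\le c/N$. Let $\mathcal G$ be a stacked DeepONet of size at most $N$ with space-time trunks in $W^{2,\infty}([0,1]\times\mathbb T)$. Writing $v=\mathcal G(f)$, we have*
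$$
\int\Big(\|v_t+\tfrac12vv_y-\nu v_{yy}\|_{L^2}^2+\|v(0)-f\|_{L^2}^2\Big)d\mu_N(f)\ge cN^{-n}.
$$

*Proof.* Let $u$ solve (3), let $e=v-u$, and let $R$ be the residual of $v$. The maximum principle gives $|u_y|\le2$. Subtracting the equations and integrating against $e$ gives
$$\tfrac{d}{dt}\|e\|_2^2\le-\tfrac12\int u_ye^2+2\int Re\le2\|e\|_2^2+\|R\|_2^2.$$
Apply Gronwall's inequality, and then Proposition 2 to $f\mapsto v(1)$. ∎

### 3.3 Matching constructions

**Proposition 3.** *Under the hypotheses of Theorem 1, let $K=2^L$ with $L\ge1$. The $H^r$ error $CK^{-(n-r)}$ is attained on $\mathcal X$ by a stacked DeepONet of size $O(K^{d+\kappa})$ and by an unstacked DeepONet of size $O(K^dL^3)$.*

Both networks solve (4) by iteration at $K^d$ grid points. The expensive operation is evaluating $f$ at a point that depends on $f$. A separate branch scans the $O(K^\kappa)$ samples that it might need. A shared branch uses the fact that nearby outputs need nearby samples, and passes shrinking tables of samples down a dyadic tree. The details are in Appendix A.2.

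## 4 Approximation Error for Stable Polynomial Equations

**Theorem 2.** *Suppose Assumption 2 holds, and fix $\eta>0$. For every $\varepsilon\in(0,\frac12)$ there is a stacked DeepONet with $p=O(\varepsilon^{-d/n-\eta})$, branches of size $O(\log^2(1/\varepsilon))$ and trunks of size $O(1)$, such that*
$$
\sup_{f\in\mathcal X}\Big(\|\mathcal G_*(f)-\mathcal G(f)\|_{W^{2,\infty}}+\|\mathcal L\mathcal G(f)-f\|_{L^\infty}\Big)\le\varepsilon.
$$
*Moreover, both $E_2^{\rm st}(N)$ and $E_2^{\rm un}(N)$ equal $N^{-n/d+o(1)}$.*

**Remark 2.** Theorem 1 of Yang (2024) also uses trunks of constant size, but its branches are exponentially large in the number of sensors. That theorem does not use the polynomial structure of $\mathcal L$. With this structure, both kinds of subnetwork can be small, and only their number has to grow algebraically.

The proof is in Appendix B. Stability forces ellipticity and analytic dependence on the source. We expand the solution in monomials of local multiscale coefficients of $f$, and give each monomial its own branch. The function multiplying a monomial is uniformly smooth away from a few points, so it needs few trunk functions. This last property fails for transport, where the position of a singularity depends on the background.

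## 5 Conclusion

The cost of stacking depends on the equation. It squares the size for Burgers' system, replaces $d$ by $d+1$ for scalar conservation laws, and leaves the exponent unchanged for stable polynomial equations. Where the loss occurs, deeper branches and better trunks cannot remove it.

These results concern the existence of networks on periodic domains, and they do not show that training finds them. It remains open whether the logarithms in Theorem 1 and the loss $\eta$ in Theorem 2 are needed, and what stacking costs after shocks form.

## Appendix A. Proofs for Transport Systems

### A.1 Proof of Proposition 2

#### A.1.1 Backgrounds and perturbations

Since $a$ is polynomial, $Da$ has rank $\kappa$ at some $u_*\in(-1,1)^q$. After permuting space coordinates, $(a_1,\dots,a_\kappa)$ is a submersion there. Hence there is a smooth map $\Gamma$, defined near $0\in\mathbb R^\kappa$ with $\Gamma(0)=u_*$, such that the first $\kappa$ components of
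$$b(s):=a(\Gamma(s))-a(u_*)$$
equal $s$.

Fix a smooth periodic map $\ell$ with $\ell(y)=y$ for $|y|\le1/(4d)$. Fix also a smooth real cutoff $\chi$ supported in this cube, with $\|\chi\|_2=1$. For $\theta=(\alpha,\beta)\in\mathbb R^d\times\mathbb R^\kappa$ with $|\theta|\le\delta$, set
$$
s_\theta(y)=\beta+(\alpha\cdot\ell(y))e_1,\qquad U_\theta=\Gamma\circ s_\theta,\qquad\xi_\theta=\mathrm{id}-a\circ U_\theta,\qquad f_\theta=U_\theta\circ\xi_\theta^{-1}.
$$
Here $\delta$ is a sufficiently small constant. Then $\xi_\theta$ is a diffeomorphism of the torus, $f_\theta-u_*=O(\delta)$ in each $C^l$ norm, and $\|f_\theta\|_{W^{n,\infty}}\le1-c$. By (4), $\mathcal G_*(f_\theta)=U_\theta$.

Choose a real Schwartz function $\psi\ne0$ whose Fourier transform is real, even and supported in
$$\Sigma=\{\zeta:\tfrac18\le|\zeta_1|\le\tfrac14,\ |\zeta_i|\le\delta\text{ for }i\ge2\}.$$
For an integer $K$ and a real vector $g$ indexed by $\{0,\dots,K-1\}^d$, put
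$$
\psi_j(x)=\sum_{l\in\mathbb Z^d}\psi(K(x+l)-j),\qquad\Psi g=e_1\sum_jg_j\psi_j.
$$
If $|g|\le1$, then $\|\Psi g\|_{C^l}\le C_lK^l$ for every $l$. The localized derivative of (4) in these directions is
$$
J_\theta g=\chi M_\theta\,(\Psi g)\circ\xi_\theta\in L^2(\mathbb T^d;\mathbb R^q),\qquad M_\theta=\big(I+Df_\theta(\xi_\theta)Da(U_\theta)\big)^{-1}=I+O(\delta).
$$

**Lemma 1.** *For all large $K$ there is a set $\Theta$ of at least $cK^{d+\kappa}$ parameters such that every eigenvalue of the Gram matrix $(\langle J_\theta,J_{\theta'}\rangle_{\rm HS})_{\theta,\theta'\in\Theta}$ is at least $c$.*

*Proof.* Distinct points of $K\Sigma$ are not congruent modulo $K\mathbb Z^d$. Poisson summation therefore gives $\sum_j\psi_j(x)\psi_j(x')=\Xi(x-x')$, where
$$
\Xi(x)=K^{-d}\sum_{\omega\in\mathbb Z^d}\hat\psi(\omega/K)^2e^{2\pi i\omega\cdot x}=\sum_{l\in\mathbb Z^d}(\psi*\psi)(K(x+l)).\tag{5}
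$$
Consequently,
$$
\langle J_\theta,J_{\theta'}\rangle_{\rm HS}=\int\chi^2\,(M_\theta e_1\cdot M_{\theta'}e_1)\ \Xi\big(b(s_{\theta'})-b(s_\theta)\big)\,dy.
$$
Since $\Xi(0)\to\|\psi\|_2^2$, the diagonal entries are at least $c$. For $t=|\theta-\theta'|>0$ we claim that
$$
|\langle J_\theta,J_{\theta'}\rangle_{\rm HS}|\le C(Kt)^{-d-\kappa-1}.\tag{6}
$$

Suppose first that $t=|\beta-\beta'|$. On the support of $\chi$ we have $|(\alpha-\alpha')\cdot y|\le t/4$, and so
$$\tfrac34t\le|b(s_{\theta'})-b(s_\theta)|\le\tfrac12.$$
The last expression in (5) and the rapid decay of $\psi*\psi$ give (6).

Otherwise $t=|\alpha_i-\alpha_i'|$ for some $i$. Insert the Fourier series in (5), whose coefficients have bounded sum. The term $\omega=K\zeta$ has phase $2\pi Kt\,\vartheta(y)$, where
$$\vartheta=t^{-1}\zeta\cdot(b(s_{\theta'})-b(s_\theta)).$$
The derivatives of $\vartheta$ and of the amplitude are bounded uniformly in $\theta,\theta',\zeta$. On the support of $\chi$,
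$$
\partial_i\vartheta=\frac{\alpha_i'-\alpha_i}t\,\zeta\cdot\partial_1b(s_\theta)+\frac{\alpha_i'}t\,\zeta\cdot\big(\partial_1b(s_{\theta'})-\partial_1b(s_\theta)\big)=\pm\zeta_1+O(\delta).
$$
Thus $|\partial_i\vartheta|\ge1/16$, and $d+\kappa+1$ integrations by parts in $y_i$ prove (6).

Take $\Theta=(R/K)\mathbb Z^{d+\kappa}\cap\{|\theta|\le\delta\}$. By (6), the off-diagonal entries in each row have absolute sum at most $CR^{-d-\kappa-1}$. For a large constant $R$, Gershgorin's theorem finishes the proof. ∎

**Lemma 2.** *Let $\eta>0$ be small, $K\ge1/\eta$, $\tau=\eta K^{-n}$ and $0\le\nu\le\eta K^{-2}$. For $|g|\le1$ we have $f_\theta+\tau\Psi g\in\mathcal X$ and*
$$
\big\|\mathcal G_*^\nu(f_\theta+\tau\Psi g)-\mathcal G_*^\nu(f_\theta)-\tau M_\theta(\Psi g)\circ\xi_\theta\big\|_\infty\le C\eta\tau,
$$
*with $C$ independent of $\eta$.*

*Proof.* The first assertion follows from $\|\tau\Psi g\|_{W^{n,\infty}}\le C\eta$. Let $u$ and $U^\nu$ solve (3) with data $f_\theta+\tau\Psi g$ and $f_\theta$, and write $U=U^0$.

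We use the maximum principle in the following form. If a smooth periodic vector function $e$ satisfies $|(\partial_t+v\cdot\nabla-\nu\Delta)e|\le C|e|+R$ for a constant $R$, then $\|e(t)\|_\infty\le C(\|e(0)\|_\infty+R)$ on $[0,1]$, independently of $v$ and $\nu$.

All three solutions take values in $[-1,1]^q$. The equation for $\nabla U^\nu$ has right side $O(|\nabla U^\nu|^2)$, so this gradient stays $O(\delta)$. Differentiating once more bounds $\nabla^2U^\nu$ uniformly. Subtracting equations, and interpolating for the gradient, gives
$$
|u-U^\nu|\le C\tau,\qquad|U^\nu-U|\le C\nu,\qquad|\nabla(U^\nu-U)|\le C\sqrt\nu.
$$

With $\xi=y-ta(U)$, the function
$$w=\tau\big(I+tDf_\theta(\xi)Da(U)\big)^{-1}(\Psi g)(\xi)$$
solves the linearized equation $w_t+a(U)\cdot\nabla w+(Da(U)w)\cdot\nabla U=0$. It satisfies $\|w(t)\|_{C^l}\le C\tau K^l$ for $l\le2$. The difference $e=u-U^\nu-w$ vanishes at $t=0$, and
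$$
\begin{aligned}
(\partial_t+a(u)\cdot\nabla-\nu\Delta)e={}&-(a(u)-a(U^\nu))\cdot\nabla U^\nu+(Da(U)w)\cdot\nabla U\\
&-(a(u)-a(U))\cdot\nabla w+\nu\Delta w.
\end{aligned}
$$
The first line on the right is bounded by $C|e|+C\tau(\tau+\sqrt\nu)$. The second is bounded by $C\tau((\tau+\nu)K+\nu K^2)$. The total is at most $C|e|+C\eta\tau$, which proves the lemma. ∎

#### A.1.2 Proof of Proposition 2

Use the parameters of Lemma 2. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^d)$ onto frequencies $|\omega|>\eta K$. Then
$$\|\Pi(\chi v)\|_2\le C(\eta K)^{-r}\|v\|_{H^r(\Omega)}.$$
The frequencies of $\Psi g$ are at least $K/8$, so $\|\Psi g\|_{H^{-1}}\le C/K$ for $|g|\le1$. Multiplication by $\chi M_\theta$ and composition with $\xi_\theta$ are uniformly bounded on $H^{-1}$, by duality. Hence
$$\|(I-\Pi)J_\theta g\|_2\le C\eta K\|J_\theta g\|_{H^{-1}}\le C\eta.$$

Let $\mu_N$ be the law of $f_\theta+\tau\Psi g$, where $\theta$ is uniform on $\Theta$ and $g$ is independent of $\theta$ and distributed as in Proposition 1. Let $\varepsilon^2$ be the integral to be bounded.

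The map $f\mapsto\tau^{-1}\Pi(\chi\mathcal G(f))$ has reading cost at most $N$. Apply Proposition 1 to it, with $\tau\Psi$ in place of $\Psi$, base point $f_\theta$, $J=J_\theta$ and $h=\tau^{-1}\Pi(\chi\mathcal G_*^\nu(f_\theta))$. Lemma 2 and the estimates above give
$$
\frac1{\#\Theta}\sum_{\theta\in\Theta}\operatorname{dist}_{\rm HS}(J_\theta,\mathcal Z)^2\le C\tau^{-2}(\eta K)^{-2r}\varepsilon^2+C\eta^2.
$$
By the Eckart–Young theorem, the sum on the left is at least the sum of the $\#\Theta-N$ smallest eigenvalues of the Gram matrix. If $\#\Theta\ge2N$, Lemma 1 bounds the left side below by a constant independent of $\eta$.

Fix $\eta$ so small that $C\eta^2$ is at most half this constant. Then take $K=\lceil C_*N^{1/(d+\kappa)}\rceil$, with $C_*$ large enough for both lemmas and for $\#\Theta\ge2N$. We obtain $\varepsilon\ge cK^{r-n}$ whenever $\nu\le\eta K^{-2}$. ∎

### A.2 Proof of Proposition 3

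#### A.2.1 Preliminaries

Fix an order $s\ge1$. Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange basis for the nodes $0,\dots,s-1$. Let $\chi_0$ be a compactly supported function whose integer translates sum to one. Define $\varphi$ as the even part of $\sum_l(\chi_0\ell_l)(\cdot+l)$. Lagrange's formula gives
$$\sum_{i\in\mathbb Z}P(i)\varphi(t-i)=P(t)\qquad(\deg P<s).$$
We call $\varphi$ the *spline kernel* if $\chi_0$ is a quadratic B-spline, and a *smooth kernel* if $\chi_0\in C^\infty$. Set
$$
\varphi_{j,i}(y)=\prod_{l=1}^d\varphi(2^jy_l-i_l),\qquad Q_jv=\sum_{i\in\mathbb Z^d}v(2^{-j}i)\varphi_{j,i}.
$$
The operator $Q_j$ is local and reproduces polynomials of degree less than $s$ in each variable. For $s\ge n$ and $r\le\min\{n,2\}$, Taylor's theorem gives
$$
\|v-Q_jv\|_{W^{r,\infty}}\le C2^{-j(n-r)}\|v\|_{W^{n,\infty}}.\tag{7}
$$
Products and quadratic B-splines are exact $\sigma_2$-NNs. For the spline kernel, the periodization of $\varphi_{j,i}$ is therefore a $\sigma_2$-NN of size $O(1)$ on $\Omega$.

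We use two facts about $\sigma_1$-NNs.

**(a)** Multiplication on a fixed bounded square can be approximated within $\varepsilon$ with size $O(\log(1/\varepsilon))$ (Yarotsky, 2017, Proposition 3). The same bound follows for fixed polynomials on bounded sets and for the spline kernel.

**(b)** For $l\ge1$, the function $\operatorname{dist}(t,P\mathbb Z)$ on $|t|\le2^lP$ is an exact network of size $O(l)$. Indeed, take $|t|$, apply $t\mapsto|t-2^iP|$ for $i=l-1,\dots,0$, and finish with $\min\{t,P-t\}$. This is the folding construction of Telgarsky (2016).

#### A.2.2 Evaluating the input at computed points

Use the spline kernel of order $n$. Let $K=2^j$ with $j\ge1$. Let $z=(z_i)_{i\in\mathbb Z^d}$ be a $K$-periodic table with entries in $[-1,1]$, and put $Z(x)=\sum_iz_i\varphi_{0,i}(x)$.

**Lemma 3.** *Fix $A\ge1$.*

*(i) Suppose $S\subset[-AK,AK]^d$ is covered by $M$ unit cubes. There is a $\sigma_1$-NN of size $O(M+j)$ which, given $z$ and $x\in S$, computes $Z(x)$ within $K^{-n}$.*

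*(ii) There is a $\sigma_1$-NN of size $O(K^dj^2)$ which, given $z$ and points $x_m\in[-AK,AK]^d$ indexed by $m\in\{0,\dots,K-1\}^d$ with $|x_m-x_{m'}|\le A|m-m'|$, computes all $Z(x_m)$ within $K^{-n}$.*

*Proof.* Fix an integer $R\ge8A$ with $\operatorname{supp}\varphi\subset[-R/4,R/4]$. Call a $P$-periodic table $z'$ with entries in $[-1,1]$ *valid at $x$* if $z_i'=z_i$ whenever $|i-x|\le P/4$. For an $R$-periodic table valid at $x$,
$$
Z(x)=\sum_{c\in\{0,\dots,R-1\}^d}z'_c\prod_{l=1}^d\varphi\big(\operatorname{dist}(x_l-c_l,R\mathbb Z)\big).
$$
By (a) and (b), this can be evaluated within $K^{-n}$ with size $O(j)$. It remains to produce valid tables. We use the gate
$$G(z,t)=\sigma(z-\sigma(t))-\sigma(-z-\sigma(t)).$$
For $|z|\le1$ it lies in $[-1,1]$, equals $z$ if $t\le0$, and vanishes if $t\ge1$.

(i) Let $I$ be the set of the $O(M)$ lattice points within distance $R$ of $S$. Define
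$$z'_c=\sum_{i\in I,\ i\equiv c\ ({\rm mod}\ R)}G(z_i,|i-x|-R/4).$$
In each residue class at most one $i$ satisfies $|i-x|<R/4+1$. Thus $z'$ is valid at $x$, and it costs $O(M)$.

(ii) Partition the indices $m$ into dyadic blocks of side $2^l$, for $l=j,\dots,0$. Assign to each block the point $x_m$ of its lowest corner. We construct for each block an $R2^l$-periodic table valid at that point. At the root we use $z$.

Consider a block of side $2^l$ with point $x$, and put $P=R2^l$. Its parent has a $2P$-periodic table $\bar z$, valid at a point $\bar x$ with $|x-\bar x|\le A2^{l+1}\le P/4$. Window this table and fold it:
$$
z'_i=\sum_{e\in\{0,1\}^d}G\Big(\bar z_{i+Pe},\ \operatorname{dist}(i+Pe-x,2P\mathbb Z^d)-P/4\Big).
$$
The result is $P$-periodic. The points $i+Pe$ have mutual distance $P$ modulo $2P\mathbb Z^d$, so at most one term is nonzero and $|z_i'|\le1$. If $|i-x|\le P/4$, then $z_i'=\bar z_i$. In that case also $|i-\bar x|\le P/2$, so $\bar z_i=z_i$. Thus $z'$ is valid at $x$.

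Each level stores $R^dK^d$ entries, and each entry costs $O(j)$ by (b). There are $j$ levels to compute, and the leaves carry the required tables. ∎

#### A.2.3 Proof of Proposition 3

Fix $y\in[0,1)^d$ and write $u=\mathcal G_*(f)$. A *step at level $j$* maps $v\in[-1,1]^q$ to $v^+$ as follows. Compute an approximation $\tilde a(v)$ of $a(v)$ within $2^{-jn}$. Apply Lemma 3 at $x=2^j(y-\tilde a(v))$ to each component of the table $f(2^{-j}i)$. Clip the result to $[-1,1]^q$. By (7),
$$
|v^+-f(y-a(v))|\le C_02^{-jn},\tag{8}
$$
where $C_0$ does not depend on the constant $A$ in Lemma 3.

*Stacked branches.* The set $a([-1,1]^q)$ is bounded and semialgebraic of dimension $\kappa$. Such a set is covered by $O(h^{-\kappa})$ cubes of side $h\le1$ (Yomdin and Comte, 2004, Chapter 5). The query $x$ lies within distance $1$ of $2^j(y-a([-1,1]^q))$. By Lemma 3(i), a step at level $j$ therefore costs $O(2^{j\kappa})$.

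Choose $l$ with $\rho^l\le2^{-n-1}$. Start from $v=0$ and take $l$ steps at each level $j=1,\dots,L$. By (4) and (8), the error $e_j=|v-u(y)|$ after level $j$ satisfies
$$e_j\le2^{-n-1}e_{j-1}+C2^{-jn}.$$
Hence $e_L\le CK^{-n}$. The size is $\sum_{j\le L}O(2^{j\kappa})=O(K^\kappa)$. We use one such network for each component and each grid point $y=m/K$.

*Shared branch.* Start from $v=0$ and take $O(L)$ steps at level $L$, simultaneously at all grid points. We must check the hypothesis of Lemma 3(ii).

Let $v^t(y)$ be the exact iterates of (4), and put $\xi^t=\mathrm{id}-a\circ v^t$. Since $\xi^{t+1}=\mathrm{id}-a\circ f\circ\xi^t$, each $\xi^t$ is $(1-\rho)^{-1}$-Lipschitz. Suppose the computed iterate is within $C_0K^{-n}/(1-\rho)$ of $v^t$. The queries are then within a constant $C_1$ of $K\xi^t(m/K)$, where $C_1$ is independent of $A$. So Lemma 3(ii) applies with a sufficiently large fixed $A\ge(1-\rho)^{-1}+2C_1$, and (8) gives the same error bound at step $t+1$.

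After $O(L)$ steps, every $u(m/K)$ is known within $CK^{-n}$. The size is $O(K^dL^3)$.

*Trunks.* In both cases, use the periodizations of $\varphi_{L,m}$ times the coordinate vectors of $\mathbb R^q$. Their total size is $O(K^d)$. Coefficient errors $CK^{-n}$ change $Q_Lu$ by at most $CK^{r-n}$ in $W^{r,\infty}$. Together with (7), this proves the proposition. ∎

### A.3 Proof of Theorem 1

Propositions 2 and 3 give everything except the unstacked lower bound. For that we use the classical width estimate: if $s>r$ and $V\subset H^r(\Omega)$ has dimension at most $N$, then
$$
\sup_{\|v\|_{W^{s,\infty}(\mathbb T^d)}\le1}\operatorname{dist}_{H^r}(v,V)\ge cN^{-(s-r)/d}.\tag{9}
$$
To see this, take $2N$ disjoint bumps of width $cN^{-1/d}$ and height $cN^{-s/d}$, and sum them with independent random signs. The bumps are orthogonal, with squared norms at least $cN^{-1-2(s-r)/d}$. The expected squared distance to $V$ is at least $N$ times this number.

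If $\|U\|_{W^{n,\infty}}$ is small, then $f=U\circ(\mathrm{id}-a\circ U)^{-1}$ belongs to $\mathcal X$ and $\mathcal G_*(f)=U$. Thus $\mathcal G_*(\mathcal X)$ contains a ball of $W^{n,\infty}$ about zero. Apply (9) to the span of the $p\le N$ trunks. ∎

## Appendix B. Proof of Theorem 2

Fix $0<\gamma<\min\{\gamma_0,1/4\}$, to be chosen small in terms of $\eta$.

### B.1 Preliminaries

**Lemma 4.** *There is $\delta>0$ such that, for every $f_0\in\mathcal X$, the operator $\mathcal L$ has a holomorphic local inverse $\mathcal S$ on the complex ball $\|f-f_0\|_{C^\gamma}<3\delta$. It is uniformly bounded in $C^{2,\gamma}$ and agrees with $\mathcal G_*$ on the part of $\mathcal X$ in this ball. The principal coefficients of $D\mathcal L(\mathcal S(f))$ have uniformly definite real part.*

*Proof.* By stability and interpolation, $\mathcal G_*:(\mathcal X,\|\cdot\|_2)\to C^{2,\gamma}$ is uniformly continuous. Put $A_f=D\mathcal L(\mathcal G_*(f))$, with principal coefficients $a_{ij}$.

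Let $\|f\|_{W^{n,\infty}}<1$ and let $g$ be smooth. The quotients $v_t=(\mathcal G_*(f+tg)-\mathcal G_*(f))/t$ satisfy $\|v_t\|_{H^2}\le C\|g\|_2$. They solve linear equations with right side $g$ whose coefficients converge uniformly to those of $A_f$, so $A_fv_t\to g$ in $L^2$. By duality,
$$\|v\|_2\le C\|A_f^*v\|_{H^{-2}}\qquad(v\in L^2).$$
This extends to all $f\in\mathcal X$ by continuity, and shows that $A_f:H^2\to L^2$ is onto.

Take $v=\chi e^{2\pi il\omega\cdot y}$, with $\chi$ smooth and $\omega\in\mathbb Z^d\setminus\{0\}$, and let $l\to\infty$. We obtain
$$|\omega|^2\|\chi\|_2\le C\Big\|\chi\sum_{i,j} a_{ij}\omega_i\omega_j\Big\|_2.$$
Since $\chi$ is arbitrary and rational directions are dense, $A_f$ is uniformly elliptic up to an overall sign.

Such an operator is Fredholm of index zero both as a map $H^2\to L^2$ and as a map $C^{2,\gamma}\to C^\gamma$. This follows from the standard estimates and the method of continuity (Gilbarg and Trudinger, 2001, Chapters 6 and 9). Surjectivity in the first setting gives injectivity, and hence invertibility in the second.

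The inverses are uniformly bounded because $\mathcal X$ is compact in $C^\gamma$. The holomorphic inverse function theorem for the polynomial map $\mathcal L$ now gives local inverses with a uniform radius. After shrinking $\delta$, local uniqueness and uniform continuity give the remaining assertions. ∎

By Cauchy's estimate and polarization,
$$
\mathcal S(f_0+g)=\sum_{l\ge0}S_l(g,\dots,g),\qquad\|S_l\|\le C\Big(\frac e{3\delta}\Big)^l\le C\delta^{-l},\tag{10}
$$
where $S_l:(C^\gamma)^l\to C^{2,\gamma}$ is symmetric and multilinear.

We also need a multiscale form of $Q_j$. Let $P_{j,i}v$ be the tensor polynomial interpolant of $v$ on $2^{-j}(i+\{0,\dots,s-1\}^d)$. Polynomial reproduction gives, for periodic $v$,
$$
(Q_j-Q_{j-1})v=\sum_i\varphi_{j,i}\,(Q_j-Q_{j-1})(v-P_{j,i}v)=\sum_{\lambda\in\Lambda_j}c_\lambda(v)\psi_\lambda.\tag{11}
$$
The last sum is obtained by expanding $Q_j$ and $Q_{j-1}$ and collecting integer translates. It has the following properties.

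- Each index has a center $y_\lambda$ on the periodic grid of level $j$, and each center has $O(1)$ indices. Let $B_\lambda$ be the cube of radius $C2^{-j}$ about $y_\lambda$.
- The *atom* $\psi_\lambda$ is the periodization of a product $\varphi_{j,i}\varphi_{j,i'}$ or $\varphi_{j,i}\varphi_{j-1,i'}$ supported in $B_\lambda$. For the spline kernel it is a $\sigma_2$-NN of size $O(1)$ on $\Omega$.
- The functional $c_\lambda$ uses $O(1)$ samples, and $|c_\lambda(v)|\le C\inf_{\deg P<s}\|v-P\|_{L^\infty(B_\lambda)}$.

### B.2 A sparse expansion of the solution

Use a smooth kernel of order $n$. Fix a smooth $f_0\in\mathcal X$, and let $f\in\mathcal X$. For $\lambda\in\Lambda_j$ we have $|c_\lambda(f-f_0)|\le C_12^{-jn}$. Put
$$x_\lambda=\frac{c_\lambda(f-f_0)}{C_12^{-jn}}\in[-1,1],\qquad\phi_\lambda=C_12^{-jn}\psi_\lambda.$$
For complex $|z_\lambda|\le1$, bounded overlap gives
$$
\Big\|\sum_{\lambda\in\Lambda_j}z_\lambda\phi_\lambda\Big\|_{C^\gamma}\le b_j:=C2^{-j(n-\gamma)}.\tag{12}
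$$
Choose $j_0$ so that $\sum_{j>j_0}2^{j(n-2\gamma)}b_j\le\delta/4$.

We treat $Q_{j_0}(f-f_0)$ as a single block with label $j=0$. Its index set $\Lambda_0$ is the periodic grid of level $j_0$. For $\lambda\in\Lambda_0$, let $x_\lambda=(f-f_0)(\lambda)/(2\delta')$, and let $\phi_\lambda$ be $2\delta'$ times the corresponding periodized basis function. Choose $\delta'$ so small that the norm in (12) is at most $b_0:=\delta/4$ for this block. Neither $j_0$ nor $\delta'$ depends on $f_0$.

Say that $f$ is *near* $f_0$ if their samples on $\Lambda_0$ differ by at most $2\delta'$. In that case $f-f_0=\sum_jg_j$, where $j$ runs over $0$ and the integers above $j_0$, and
$$g_j=\sum_{\lambda\in\Lambda_j}x_\lambda\phi_\lambda,\qquad\sum_j2^{j(n-2\gamma)}\|g_j\|_{C^\gamma}\le\delta/2.$$

Insert this sum in (10). For an integer $L\ge1$, keep the terms $S_l(g_{j_1},\dots,g_{j_l})$ with $l\le nL$ and $j_1+\dots+j_l\le L$. The terms violating the first condition have total norm at most $C2^{-nL}$. Those violating the second have total norm at most $C2^{-L(n-2\gamma)}\sum_l2^{-l}$. Thus
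$$
\Big\|\mathcal G_*(f)-\sum_{\mu\in\mathcal M}x^\mu t_\mu\Big\|_{C^{2,\gamma}}\le C2^{-L(n-2\gamma)}.\tag{13}
$$
Here $\mathcal M$ consists of the multi-indices with $\sum\mu_\lambda\le nL$ and $\sum\mu_\lambda j(\lambda)\le L$, where $j(\lambda)$ is the label of the block. The real function $t_\mu$ is the coefficient of $z^\mu$ in
$$
\mathcal S\Big(f_0+\sum_{\lambda\in\operatorname{supp}\mu}z_\lambda\phi_\lambda\Big).\tag{14}
$$
To count $\mathcal M$, bound the indicator of its second constraint by $2^{(d+\gamma)(L-\sum\mu_\lambda j(\lambda))}$ and sum geometric series. Since $\#\Lambda_j\le C2^{jd}$,
$$
\#\mathcal M\le(nL+1)^{\#\Lambda_0}\,2^{L(d+\gamma)}\prod_{j>j_0}\big(1-2^{-j(d+\gamma)}\big)^{-\#\Lambda_j}\le C2^{L(d+2\gamma)}.\tag{15}
$$

### B.3 Each coefficient needs few trunk functions

Put $D_0=n+d+1$.

**Lemma 5.** *Uniformly in $\mu\in\mathcal M$, the function $t_\mu$ is bounded in $C^{2,\gamma}$. It can be approximated within $C2^{-D_0L}$ in $W^{2,\infty}$ by a sum of $O(L^22^{\gamma dL})$ $\sigma_2$-NNs of size $O(1)$.*

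*Proof.* Let $Y\subset\mathbb T^d$ consist of the origin and the centers of the indices in $\operatorname{supp}\mu\setminus\Lambda_0$. Then $\#Y\le L+1$. Write $r_Y(y)=\operatorname{dist}(y,Y)$.

For $|z_\lambda|\le1$, let $h$ be the argument of $\mathcal S$ in (14), and let $u=\mathcal S(h)$. An atom of $h$ at level $j>j_0$ can be nonzero at $y$ only if $2^j\le C/r_Y(y)$. Summing over levels gives
$$|D^\alpha h(y)|\le C_\alpha r_Y(y)^{-|\alpha|_1}.$$

Fix $y\notin Y$, put $R=r_Y(y)/2$, and define for $|X|\le1$
$$V(X)=R^{-2}\big(u(y+RX)-u(y)-R\nabla u(y)\cdot X\big).$$
This function is uniformly bounded in $C^{2,\gamma}$ and solves
$$F\big(u(y)+R\nabla u(y)\cdot X+R^2V,\ \nabla u(y)+R\nabla V,\ \nabla^2V\big)=h(y+RX).$$
Each derivative of the right side is uniformly bounded, and the equation is uniformly elliptic at $V$ by Lemma 4.

The interior Schauder estimate bounds the $C^{l+2,\gamma}$ norm of a solution of a linear elliptic equation with $C^{l,\gamma}$ coefficients by its supremum and the $C^{l,\gamma}$ norm of the right side on a larger set. It holds for complex coefficients with uniformly definite principal real part (Douglis and Nirenberg, 1955). Applying it repeatedly to difference quotients gives $|D^\alpha V(0)|\le C_\alpha$. Scaling back and using Cauchy's formula on $|z_\lambda|=1$, we get
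$$
\|t_\mu\|_{C^{2,\gamma}}\le C,\qquad|D^\alpha t_\mu(y)|\le C_\alpha r_Y(y)^{2-|\alpha|_1}\quad(|\alpha|_1\ge2).\tag{16}
$$

Now use the spline kernel of an order $s$ with $\gamma(s-2)>D_0$. Expand $t_\mu$ as the constant $Q_0t_\mu$ plus the sums (11) for $j\ge1$. By the first bound in (16), level $j$ has $W^{2,\infty}$ norm at most $C2^{-j\gamma}$. We may therefore discard all levels $j>D_0L/\gamma$.

At the remaining levels, discard the atoms with $r_Y(y_\lambda)\ge C_22^{\gamma L-j}$, where $C_2$ is large enough that $r_Y\ge2^{\gamma L-j}$ on $B_\lambda$. For these atoms, Taylor's theorem and (16) give
$$|c_\lambda(t_\mu)|\le C2^{-js}(2^{\gamma L-j})^{2-s}=C2^{-2j}2^{-\gamma(s-2)L}.$$
By bounded overlap, their total contribution in $W^{2,\infty}$ is at most $CL2^{-\gamma(s-2)L}\le C2^{-D_0L}$. Each of the $O(L)$ levels retains $O(L2^{\gamma dL})$ atoms. ∎

### B.4 Proof of Theorem 2

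Let $z(f)$ be the vector of samples on $\Lambda_0$. By compactness and mollification, there are finitely many smooth $f_b\in\mathcal X$ such that every $z(f)$, $f\in\mathcal X$, is within $\delta'$ of some $z(f_b)$. Define
$$
\tilde\omega_b=\min\big\{1,\sigma\big(2-|z(f)-z(f_b)|/\delta'\big)\big\},\qquad\omega_b=\max_{b'\le b}\tilde\omega_{b'}-\max_{b'<b}\tilde\omega_{b'},
$$
where an empty maximum is zero. The $\omega_b$ are fixed $\sigma_1$-NNs. They are nonnegative and sum to one on $\mathcal X$, and $\omega_b$ vanishes unless $f$ is near $f_b$.

Apply (13) at each center $f_b$ and combine the expansions with the weights $\omega_b$. We may clip every $x_\lambda$ to $[-1,1]$, since this has no effect where $\omega_b\ne0$. Each coefficient $\omega_bx^\mu$ is then a product of at most $nL+1$ numbers in $[-1,1]$, each computed from the samples by a network of size $O(1)$. By fact (a), successive multiplications, each followed by clipping, compute it within $2^{-D_0L}$ with size $O(L^2)$.

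Replace each $t_\mu$ by the sum from Lemma 5, and give every summand its own copy of the branch. By (15), these approximations add an error of at most $C2^{L(d+2\gamma-D_0)}\le C2^{-nL}$. We obtain a stacked DeepONet with
$$
p\le CL^22^{L(d+(d+2)\gamma)},\qquad\sup_{f\in\mathcal X}\|\mathcal G_*(f)-\mathcal G(f)\|_{W^{2,\infty}}\le C2^{-L(n-2\gamma)}.
$$
The residual obeys the same bound, because $F$ is Lipschitz on bounded sets. Choosing $\gamma$ small and then $L=\lceil\log_2(C/\varepsilon)/(n-2\gamma)\rceil$ proves the first assertion.

For the lower bound, $u_0=\mathcal G_*(0)$ is smooth by elliptic regularity. If $\|v\|_{W^{n+2,\infty}}$ is small, then $\mathcal L(u_0+v)\in\mathcal X$, and its image under $\mathcal G_*$ is $u_0+v$ by Lemma 4. Apply (9), with $s=n+2$ and $r=2$, to the span of $u_0$ and the trunks. This gives $E_2^{\rm un}(N)\ge cN^{-n/d}$, and (2) completes the proof. ∎
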